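# The Exact Gain from Symmetry in High-Dimensional Quadrature

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we determine how many nodes a deterministic quadrature rule needs for smooth integrands in high dimension, and how many are saved by a symmetric measure. We consider the worst-case error over functions on $\mathbb R^d$ whose directional derivatives of order $j\ge0$ are bounded by $R^j$, with arbitrary nodes and real weights. For every rotation-invariant probability measure, we reduce this problem to a univariate extremal quantity $E_m$. A rule with at most $\binom{d+m+1}{m}$ nodes attains the error $E_m$ as its step tends to zero. No $N$ nodes do better than $(1-N/H_{m+1})E_m$, where $H_{m+1}$ is the dimension of the spherical harmonics of degree $m+1$. For the Gaussian measure and fixed accuracy, this gives the sharp exponent $\ln N\sim\ln\binom{d+\tau/2}{d}$ whenever $d$ and $\tau=R\sqrt d$ tend to infinity. Further, we prove a square-root law for measures concentrated at radius $r$, when $\tau=Rr\to\infty$ and $\tau=o(d)$. The Gaussian and the cube need $(d/\tau)^{(1/2+o(1))\tau}$ nodes, whereas the worst measure needs $(d/\tau)^{(1+o(1))\tau}$. In addition, symmetry of the *nodes* has a price: for the Gaussian measure and $(\ln d)^2\le\tau=o(d)$, fully symmetric node sets lose a factor $2^{(1/2+o(1))\tau}$.

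## 1 Introduction

Many large-scale kernel machines replace a kernel by a finite sum obtained from its integral representation. Random Fourier features [2] sample the integral, while quadrature features [1], [3], [4] place the nodes by design. Liu, Huang, Chen and Suykens [1] pointed out that the underlying Gaussian measure is *fully symmetric*, and used this to reduce the number of nodes of sparse grid quadrature (SGQ). Their deterministic fully symmetric rule (D-FS) is built on the interpolatory rules of Genz and Keister [5]. Its weights may be negative.

Formally, given a probability measure $\mu$ on $\mathbb R^d$, a deterministic rule has the form
$$
I_d(f):=\int_{\mathbb R^d}f(\omega)\,\mu(\mathrm d\omega)\approx\sum_{i=1}^Na_if(\gamma_i),\qquad \gamma_i\in\mathbb R^d,\quad a_i\in\mathbb R. \tag{1}
$$
The Gaussian kernel corresponds to $\mu=\mathcal N(0,\mathbf I_d)$ and $f(\omega)=\cos(\omega^\top z)$, where $z$ is the scaled difference of two data points. This integrand is not a polynomial. Rules of high polynomial degree are used for it because it is smooth: if $\|z\|\le R$, its directional derivatives of order $j$ are at most $R^j$.

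This leaves two questions. What is the smallest error that $N$ nodes can guarantee from such smoothness? How much can symmetry save? We answer both for worst-case errors in exact arithmetic. The relevant parameter is $\tau=Rr$, where $r$ is the radius at which $\mu$ concentrates. We make the following contributions:

- For every rotation-invariant measure and every $R$, we determine the minimal error up to the factor $1-N/H_{m+1}$ whenever $N\ge\binom{d+m+1}{m}$. For fixed $m$ and $N=o(d^{m+1})$, this factor tends to one; see Section 3.
- We prove that the resulting univariate problem has a cutoff at degree $\tau$. For the Gaussian measure and fixed accuracy, this gives the sharp exponent of the number of nodes whenever $d,\tau\to\infty$; see Section 4.
- For fixed accuracy, $\tau\to\infty$ and $\tau=o(d)$, we show that symmetry takes the square root of the cost, up to $o(1)$ in the exponent. The Gaussian, the cube and a broad class of other sign-symmetric measures need the square root of the number of nodes required by the worst measure. For the Gaussian and $\tau\ge(\ln d)^2$, we also determine the loss caused by fully symmetric nodes; see Section 5.

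## 2 Related Works and Preliminaries

### 2.1 Related Works

For polynomial exactness of fixed degree $2m+1$, Möller's bound [7] requires asymptotically $2d^m/m!$ nodes for centrally symmetric weight functions. Fully symmetric rules and sparse grids use asymptotically $2^md^m/m!$ [5], [6]. Hinrichs and Novak [8] attained Möller's constant in degrees five and seven, using Mysovskikh's nodes built on a regular simplex. Kuperberg [9] and Dillon [10] gave further constructions of fixed degree. These results do not bound from below the error of rules that are not exact.

For smooth integrands, Hinrichs, Novak, Ullrich and Woźniakowski [11] proved that subexponentially many nodes suffice on the cube when all directional derivatives are bounded by one. They asked whether quasi-polynomially many suffice. Lower bounds for signed weights and analytic integrands have used squares of functions that vanish at the nodes [13] and Schur products [14], [15]. See [16] and its references for recent work on the curse of dimensionality. Worst measures have recently been studied for discrepancy by Ullrich [17].

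### 2.2 Preliminaries: Smoothness, Symmetry and Minimal Errors

Throughout, $d\ge2$, $R>0$, and $\|\cdot\|$ is the Euclidean norm on vectors.

**Definition 1.** (Smoothness class) $\mathcal B_d(R)$ is the set of real $f\in C^\infty(\mathbb R^d)$ such that $|\partial_u^jf(\omega)|\le R^j$ for all $j\ge0$, all $\omega\in\mathbb R^d$ and all unit vectors $u$. We define $\mathcal B_1(R)$ in the same way.

This class is convex and symmetric. By polarization and the Arzelà–Ascoli theorem, it is compact under locally uniform convergence of all derivatives.

Taylor expansion shows that every $g\in\mathcal B_1(R)$ is entire, with $|g(z)|\le e^{R|\operatorname{Im}z|}$. Conversely, *Bernstein's inequality* [18, Ch. 11] states that a real entire function of exponential type at most $R$, bounded by one on $\mathbb R$, belongs to $\mathcal B_1(R)$.

**Definition 2.** (Minimal error) For a finite set $\Gamma\subset\mathbb R^d$, let $\operatorname{rad}(\Gamma)$ be the smallest worst-case error on $\mathcal B_d(R)$ of a rule (1) with nodes in $\Gamma$. For $0<\varepsilon<1$, put
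$$
e_N=\inf_{|\Gamma|\le N}\operatorname{rad}(\Gamma),\qquad N_\varepsilon=\min\{N:e_N\le\varepsilon\}.
$$

By the theorem of Smolyak and Bakhvalov [12, Section 4.2], adaptive and nonlinear deterministic algorithms cannot improve on $e_N$, and
$$
\operatorname{rad}(\Gamma)=\sup\{I_d(f):f\in\mathcal B_d(R),\ f|_\Gamma=0\}. \tag{2}
$$

A measure or a set is *sign-symmetric* if it is invariant under sign changes of individual coordinates. It is *fully symmetric* if it is also invariant under permutations of the coordinates.

The space of homogeneous harmonic polynomials of degree $l\ge1$ has dimension
$$
H_l=\binom{d+l-2}{l}+\binom{d+l-3}{l-1}.
$$
We also use the increasing concave function
$$
\Lambda_d(x)=(d+x)\ln(d+x)-d\ln d-x\ln x,\qquad \Lambda_d'(x)=\ln(1+d/x).
$$
Stirling's formula gives $\ln\binom{d+l}{l}=\Lambda_d(l)+O(\ln(l+2))$, uniformly in $d$. For $x\le d$, we have $\Lambda_d(x)=x\ln(ed/x)+O(x^2/d)$.

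**Different from previous works:** Sums of squares as fooling functions, simplex nodes, and sign patterns as a tool in nonlinear approximation [21] are known ideas. The univariate estimates in Section 4 are of a classical type. The new point is that, for rotation-invariant measures, our upper and lower bounds lead to the *same* univariate problem. This gives asymptotically exact errors and sharp exponents, which are needed to measure the effect of symmetry.

## 3 Deterministic Rules and their Exact Error

Let $v_0,\dots,v_d\in\mathbb R^d$ be the vertices of a regular simplex, normalized by $\sum_iv_i=0$ and $\sum_iv_iv_i^\top=2\mathbf I_d$. We use three node sets, each scaled by a small step $h>0$:
$$
\begin{aligned}
\Gamma_m^{\rm sim}&=\Big\{\textstyle\sum_{i=0}^d\alpha_iv_i:\alpha\in\mathbb N_0^{d+1},\ \|\alpha\|_1\le m\Big\},&|\Gamma_m^{\rm sim}|&\le\tbinom{d+m+1}{m},\\
\Gamma_m^{\rm fs}&=\{\alpha\in\mathbb Z^d:\|\alpha\|_1\le m\},&|\Gamma_m^{\rm fs}|&\le2^m\tbinom{d+m}{m},\\
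\Gamma_m^{+}&=\{\alpha\in\mathbb N_0^d:\|\alpha\|_1\le m\},&|\Gamma_m^{+}|&=\tbinom{d+m}{m}.
\end{aligned}
$$
The second count follows from $|\Gamma_m^{\rm fs}|=\sum_s2^s\binom ds\binom ms$. The set $h\Gamma_m^{\rm fs}$ consists of the nodes of D-FS of degree $2m+1$ with generators $\lambda_j=jh$.

**Simplex rule:** The operator
$$
L_hf(\omega)=h^{-2}\sum_{i=0}^d\big[f(\omega+hv_i)-f(\omega)\big]
$$
approximates the Laplacian $\Delta f$. The values $L_h^jf(0)$, $j\le m$, use only the nodes $h\Gamma_m^{\rm sim}$. As $h\to0$, they give the Taylor coefficients of the spherical mean of $f$ through order $2m+1$.

What remains undetermined is described by
$$
\mathcal G_m=\{g\in\mathcal B_1(1):g\text{ is even and }g(s)=O(s^{2m+2})\text{ as }s\to0\}
$$
and the two extremal quantities
$$
E_m(\mu,R)=\sup_{g\in\mathcal G_m}\int g(R\|\omega\|)\,\mu(\mathrm d\omega),\qquad E_m(\tau)=\sup_{g\in\mathcal G_m}g(\tau).
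$$
The first depends only on the law of the scalar $R\|\omega\|$. The second is its value when that scalar equals $\tau$.

**Theorem 1.** (Exact error) *Let $\mu$ be any rotation-invariant probability measure on $\mathbb R^d$. For all $m\ge0$ and $N\ge1$,*
$$
e_N\ge\Big(1-\frac N{H_{m+1}}\Big)E_m(\mu,R). \tag{3}
$$
*Moreover, $\limsup_{h\to0}\operatorname{rad}(h\Gamma_m^{\rm sim})\le E_m(\mu,R)$. Hence*
$$
e_N\le E_m(\mu,R)\qquad\text{for }N\ge\binom{d+m+1}{m}. \tag{4}
$$

*Proof.* Refer to Appendix A.

**Remark:** We make the following remarks.

1) For fixed $m$ and $\binom{d+m+1}{m}\le N=o(d^{m+1})$, we obtain $e_N=(1+o(1))E_m(\mu,R)$, uniformly in $\mu$ and $R$. Thus the minimal error is a staircase in $\ln N/\ln d$.

2) For $N=\binom{d+m+1}{m}$,
$$
\frac N{H_{m+1}}\le\frac{(m+1)(d+m)(d+m+1)}{d(d^2-1)}.
$$
The simplex nodes are therefore asymptotically optimal for all $m=o(d)$. Table 1 shows that the bounds are already close in the dimensions considered in [1].

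3) The upper bound is a limit as $h\to0$, and it allows large weights of both signs. We make no claim about numerical stability.

**Table 1.** Node counts, and the guaranteed ratio $e_N/E_m(\mu,R)$ at $N=\binom{d+m+1}{m}$.

| $d$ | $m$ | Points in $\Gamma_m^{\rm fs}$ | $N$ | $H_{m+1}$ | Ratio at least |
|---|---|---|---|---|---|
| 10 | 2 | 221 | 78 | 210 | 0.62 |
| 16 | 2 | 545 | 171 | 800 | 0.78 |
| 22 | 2 | 1,013 | 300 | 2,002 | 0.85 |
| 54 | 2 | 5,941 | 1,596 | 27,666 | 0.94 |
| 25 | 3 | 22,151 | 3,654 | 20,150 | 0.81 |

## 4 The Univariate Problem and its Properties

### 4.1 Cutoff

A function in $\mathcal B_1(1)$ with a zero of order $n$ at the origin is small until distance about $n$. Shortly afterwards, it can be close to one.

**Theorem 2.** (Cutoff)

*(i) If $g\in\mathcal B_1(1)$ has a zero of order at least $n\ge1$ at the origin, then*
$$
|g(s)|\le\exp\Big(-\frac{(n-s)^{3/2}}{3\sqrt n}\Big),\qquad 0\le s\le n.
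$$

*(ii) Let $n=2m+2$ and $w=\lceil n^{1/3}\rceil$. There is $g\in\mathcal G_m$ with $0\le g\le1$ and*
$$
1-g(s)\le\Big(\frac{14w}{s-n}+\frac{10}{w^2}\Big)^2,\qquad s\ge n+4w.
$$

*Proof.* Refer to Appendix B.

**Remark:** For large $\tau$, $E_m(\tau)$ falls from almost one to almost zero as $2m$ crosses $\tau$, within a window of order $\tau^{1/3}$.

### 4.2 Number of Nodes for the Gaussian Measure

**Theorem 3.** (Sharp exponent) *Let $\mu=\mathcal N(0,\mathbf I_d)$ and $\tau=R\sqrt d$, and fix $\varepsilon\in(0,1)$. If $d$ and $\tau$ exceed a constant depending on $\varepsilon$, then*
$$
\ln N_\varepsilon=\Lambda_d(\tau/2)+O_\varepsilon\big((\tau^{1/3}+R)\ln(1+d/\tau)+\ln\tau\big). \tag{5}
$$
*In particular, $\ln N_\varepsilon\sim\Lambda_d(\tau/2)$ whenever $d\to\infty$ and $\tau\to\infty$.*

*Proof.* Refer to Appendix C.

**Remark:** For fixed $R$, Eq. (5) gives two terms:
$$
\ln N_\varepsilon=\frac R4\sqrt d\,\ln d+\frac R2\ln\Big(\frac{2e}R\Big)\sqrt d+O_{\varepsilon,R}(d^{1/6}\ln d).
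$$
For $R=2\kappa\sqrt d$ with fixed $\kappa>0$, it gives the exact exponential rate:
$$
\ln N_\varepsilon=\big[(1+\kappa)\ln(1+\kappa)-\kappa\ln\kappa\big]d+O_{\varepsilon,\kappa}(\sqrt d).
$$

Monte Carlo sampling has root mean square error at most $N^{-1/2}$ for each function in the class. Thus, when $d,\tau\to\infty$, no deterministic rule of polynomial size matches randomized rules on this class. These lower bounds concern guarantees based on smoothness. The kernel integrands $\cos(\omega^\top z)$ alone form a much smaller set, for which polynomially many nodes suffice [2].

## 5 Unifying Framework for Symmetric and General Measures

### 5.1 Relations to Sign-Symmetric Measures

The staircase and the leading exponent do not require rotation invariance. Let $X\sim\mu=\mu_d$. Assume that, for some radii $r=r_d>0$ and a constant $C_0$, as $d\to\infty$,
$$
\frac{\|X\|}{r}\to1\text{ in probability},\qquad \mathbb P\Big(d\sum_iX_i^4\le C_0\|X\|^4\Big)\to1. \tag{6}
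$$
By the law of large numbers, this holds for products of a fixed symmetric law with positive variance and finite fourth moment. In particular, it holds for the Gaussian and the centered cube.

**Theorem 4.** (Symmetric measures) *Let $\mu_d$ be sign-symmetric and satisfy (6). Put $\tau=Rr$ and let $d\to\infty$.*

*(i) If $m$ is fixed, $\tau\to\tau_0\in(0,\infty)$, $N/d^m\to\infty$ and $N/d^{m+1}\to0$, then $e_N\to E_m(\tau_0)$.*

*(ii) If $\tau\to\infty$, $\tau=o(d)$ and $\varepsilon\in(0,1)$ is fixed, then*
$$
\ln N_\varepsilon\sim\frac\tau2\ln\frac d\tau.
$$

*Both upper bounds are attained with nodes $h\Gamma_m^{\rm fs}$, for suitable $m$, small $h$ and optimal weights.*

*Proof.* Refer to Appendix D.

**Remark:** For the unit cube and $R=1$, we obtain $\ln N_\varepsilon\sim\sqrt d\,\ln d/(8\sqrt3)$. The lower bound also applies when the derivative bounds are imposed only on the cube. This answers the question of [11] in the negative.

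### 5.2 Relations to General Measures

Let $N_\varepsilon^*$ be the supremum of $N_\varepsilon$ over all probability measures on the closed ball of radius $r$ centered at the origin. The rule may depend on the measure.

**Theorem 5.** (Square-root law) *Fix $\varepsilon\in(0,1)$. If $d\to\infty$ and $\tau=Rr\to\infty$, then*
$$
\ln N_\varepsilon^*\sim\Lambda_d(\tau).
$$
*This remains true if the supremum is restricted to measures on the sphere of radius $r$ that are invariant under $\omega\mapsto-\omega$. For $\tau=o(d)$, we have $\ln N_\varepsilon^*\sim\tau\ln(d/\tau)$, which is twice the value in Theorem 4(ii).*

*Proof.* Refer to Appendix E.

**Remark:** Central symmetry alone does not improve the exponent. The hard measure comes from a counting argument and is not explicit.

### 5.3 Relations to D-FS and SGQ

D-FS and the usual Gaussian SGQ also impose symmetry on the nodes. Define $N_\varepsilon^{\rm fs}$ as $N_\varepsilon$, with the infimum in Definition 2 restricted to fully symmetric sets.

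**Theorem 6.** (Price of symmetric nodes) *Let $\mu=\mathcal N(0,\mathbf I_d)$ and $\tau=R\sqrt d$, and fix $\varepsilon\in(0,1)$. If $d\to\infty$ and $(\ln d)^2\le\tau=o(d)$, then*
$$
N_\varepsilon^{\rm fs}=2^{(1/2+o(1))\tau}\,N_\varepsilon.
$$
*The upper bound is attained with nodes $h\Gamma_m^{\rm fs}$.*

*Proof.* Refer to Appendix F.

Thus, with optimal weights, the D-FS nodes are optimal among fully symmetric sets up to a factor $e^{o(\tau)}$. The simplex nodes improve on every such set by a factor exponential in $\tau$. Table 2 summarizes the framework.

**Table 2.** Minimal number of nodes for fixed $\varepsilon$ and $(\ln d)^2\le\tau=o(d)$.

| Measure | Nodes | Logarithm of the number of nodes |
|---|---|---|
| Worst measure on the ball | Arbitrary | $(1+o(1))\,\tau\ln(d/\tau)$ |
| Sign-symmetric, satisfying (6) | Arbitrary | $(\frac12+o(1))\,\tau\ln(d/\tau)$ |
| Gaussian | Fully symmetric | $\Lambda_d(\tau/2)+\frac\tau2\ln2+o(\tau)$ |
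| Gaussian | Arbitrary | $\Lambda_d(\tau/2)+o(\tau)$ |

## 6 Conclusion

We have reduced deterministic integration of $\mathcal B_d(R)$ against rotation-invariant measures to a univariate problem, up to an explicit factor. In the ranges stated above, symmetry of the measure halves the exponent of the number of nodes, while full symmetry of the nodes loses a factor $2^{(1/2+o(1))\tau}$. We have not determined the exact error in the transitions $N\asymp d^m$, or whether positive weights can attain the same exponents.

---

The appendices are organized as follows. Appendix A gives two lemmas and proves Theorem 1. Appendix B treats the univariate problem. Appendices C–F prove Theorems 3–6.

## Appendix A: Proof of Theorem 1

### A.1 Two Lemmas

**Lemma 1.** *For any probability measure $\mu$, the quantity $\limsup_{h\to0}\operatorname{rad}(h\Gamma)$ is at most the supremum of $I_d(f)$ over those $f\in\mathcal B_d(R)$ that satisfy:*

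*(i) $\Delta^jf(0)=0$ for $0\le j\le m$, if $\Gamma=\Gamma_m^{\rm sim}$;*

*(ii) $\partial^{2\beta}f(0)=0$ for $\|\beta\|_1\le m$, if $\Gamma=\Gamma_m^{\rm fs}$;*

*(iii) $\partial^\beta f(0)=0$ for $\|\beta\|_1\le m$, if $\Gamma=\Gamma_m^+$.*

*Proof.* By Eq. (2), there are $h_\nu\to0$ and $f_\nu\in\mathcal B_d(R)$ vanishing on $h_\nu\Gamma$ such that $I_d(f_\nu)$ tends to the upper limit. Pass to a subsequence that converges, with all derivatives, to some $f\in\mathcal B_d(R)$. Dominated convergence gives $I_d(f_\nu)\to I_d(f)$.

For (i), Taylor's formula and $\sum_iv_i=0$ give
$$
L_hf(\omega)=\sum_{i=0}^d\int_0^1(1-t)\,(v_i^\top\nabla)^2f(\omega+thv_i)\,\mathrm dt.
$$
Iterate this identity and use $\frac12\sum_i(v_i^\top\nabla)^2=\Delta$. For $j\le m$, we obtain
$$
0=L_{h_\nu}^jf_\nu(0)\longrightarrow\Delta^jf(0).
$$
For (ii), use the product of $\beta_i$ central second differences in each coordinate $i$. For (iii), use the product of $\beta_i$ forward differences. Each of these difference quotients uses only the stated nodes. It is also an average of the corresponding derivative over points within $O(h_\nu)$ of the origin, so the same limit argument applies. ∎

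**Lemma 2.** *Let $g\in\mathcal G_m$ and $n=2m+2$. Let $p$ be a real homogeneous polynomial of degree $n$ with $|p(\omega)|\le\|\omega\|^n$. Write $g(Rs)=s^nG(s^2)$, where $G$ is entire. Then*
$$
f_p(\omega):=G(\|\omega\|^2)\,p(\omega)
$$
*belongs to $\mathcal B_d(R)$. For $\omega\ne0$, it equals $g(R\|\omega\|)\,p(\omega/\|\omega\|)$.*

*Proof.* The last identity follows from homogeneity, and it gives $|f_p|\le1$. Write any real line as $x+tu$, with $\|u\|=1$ and $x\perp u$. The restriction of $f_p$ is the entire function
$$
F(t)=G(\|x\|^2+t^2)\,p(x+tu).
$$
We have $|G(\zeta^2)|\le Ce^{R|\zeta|}$ on $\mathbb C$. If $\zeta^2=\|x\|^2+t^2$, then $|\zeta|\le\|x\|+|t|$. Hence $|F(t)|\le C_x(1+|t|)^ne^{R|t|}$, and $F$ has exponential type at most $R$. Bernstein's inequality gives $|F^{(j)}|\le R^j$ on $\mathbb R$. ∎

### A.2 Proof of Theorem 1

Let $\sigma$ be the uniform probability measure on the unit sphere.

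**Upper bound.** Let $f$ satisfy Lemma 1(i), and put $g(s)=\int f(su/R)\,\sigma(\mathrm du)$. This function is even and belongs to $\mathcal B_1(1)$. Since $\int(u^\top\xi)^{2j}\sigma(\mathrm du)$ is a constant multiple of $\|\xi\|^{2j}$, the derivative $g^{(2j)}(0)$ is a multiple of $\Delta^jf(0)$. Therefore $g\in\mathcal G_m$. Rotation invariance gives
$$
I_d(f)=\int g(R\|\omega\|)\,\mu(\mathrm d\omega)\le E_m(\mu,R).
$$
Lemma 1 proves the upper bound.

**Lower bound.** Put $l=m+1$ and $H=H_l$. Take an $L^2(\sigma)$-orthonormal basis $Y_1,\dots,Y_H$ of the real homogeneous harmonic polynomials of degree $l$, and let $V=H^{-1/2}(Y_1,\dots,Y_H)^\top$. The addition theorem and orthonormality give
$$
\|V(\omega)\|=\|\omega\|^l,\qquad\int VV^\top\,\mathrm d\sigma=\mathbf I_H/H.
$$
Given $\Gamma$, let $\Pi$ be the orthogonal projection onto the span of $\{V(\gamma):\gamma\in\Gamma\}$. Define
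$$
p(\omega)=\|(\mathbf I_H-\Pi)V(\omega)\|^2.
$$
This polynomial is homogeneous of degree $2m+2$, vanishes on $\Gamma$, and satisfies $0\le p(\omega)\le\|\omega\|^{2m+2}$. Its spherical mean is $1-\operatorname{rank}\Pi/H$.

For each $g\in\mathcal G_m$, Lemma 2 gives a function $f_p\in\mathcal B_d(R)$ that vanishes on $\Gamma$. Its integral factors into a radial and a spherical part. Taking the supremum over $g$ in Eq. (2), we obtain
$$
\operatorname{rad}(\Gamma)\ge\Big(1-\frac{\operatorname{rank}\Pi}{H_{m+1}}\Big)E_m(\mu,R). \tag{7}
$$
Since $\operatorname{rank}\Pi\le|\Gamma|$, Eq. (3) follows. ∎

## Appendix B: Proof of Theorem 2

### B.1 Upper Bound

We use the comparison function of Kapteyn's inequality for Bessel functions [22, Section 8.7]. On $\Omega=\mathbb C\setminus((-\infty,-1]\cup[1,\infty))$, let $q(z)=\sqrt{1-z^2}$ with $\operatorname{Re}q>0$, and put
$$
\varphi(z)=\frac{ze^{q(z)}}{1+q(z)}.
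$$
Its only zero is a simple one at the origin. Hence $F(z)=g(nz)/\varphi(z)^n$ is analytic on $\Omega$. We have
$$
2(\operatorname{Re}q)^2=|1-z^2|+1-\operatorname{Re}z^2\ge|z|^2-\operatorname{Re}z^2=2(\operatorname{Im}z)^2.
$$
Together with $|g(nz)|\le e^{n|\operatorname{Im}z|}$, this gives $|F(z)|\le|(1+q(z))/z|^n$. The right-hand side tends to one at the slits and at infinity. By the maximum principle, $|F|\le1$.

For $0<t<1$ and $q=\sqrt{1-t^2}$,
$$
\ln\varphi(t)=q-\operatorname{artanh}q\le-q^3/3\le-(1-t)^{3/2}/3.
$$
Taking $t=s/n$ proves (i) for $0<s<n$. The endpoints are trivial.

### B.2 Lower Bound

We work in $L^2$ of the circle with normalized measure. Note that $w\ge2$. Let $b(t)=\cos^2(\pi t/(2w))$ for $|t|\le w$, and $b(t)=0$ otherwise. Then $\sum_{j\in\mathbb Z}b(j)^2=3w/4$. Define the unit vectors
$$
\psi_0(\theta)=(3w/4)^{-1/2}\sum_jb(j)e^{\mathrm ij\theta},\qquad\psi_s(\theta)=e^{\mathrm i(s/2)\sin\theta}\psi_0(\theta).
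$$
Let $P$ project onto the frequencies $|j|\ge m+1+w$, and put $g(s)=\|P\psi_s\|^2$. Then $0\le g\le1$. Moreover, $g\in\mathcal G_m$, for three reasons.

- Since $\|\partial_s^a\psi_s\|\le2^{-a}$, Leibniz's rule gives $|g^{(j)}|\le1$ for all $j$.
- Since $\psi_{-s}(\theta)=\psi_s(-\theta)$, the function $g$ is even.
- The coefficient of $s^a$ in $\psi_s$ has frequencies $|j|\le w+a$. Hence $\|P\psi_s\|=O(|s|^{m+1})$.

Let $J=-\mathrm i\partial_\theta$. Direct differentiation gives
$$
(J-s/2)\psi_s=e^{\mathrm i(s/2)\sin\theta}\big[J\psi_0-(s/2)(1-\cos\theta)\psi_0\big].
$$
We have $\|J\psi_0\|\le w$. Multiplication by $1-\cos\theta$ takes minus one half of the second difference of the Fourier coefficients. Since $b'$ is Lipschitz with constant $\pi^2/(2w^2)$,
$$
\|(1-\cos\theta)\psi_0\|\le\frac{\pi^2}{4w^2}\sqrt{\frac{2w+1}{3w/4}}\le\frac{4.6}{w^2}.
$$
Consequently, $\|(J-s/2)\psi_s\|\le w+2.3s/w^2$ for $s\ge0$.

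Write $s=n+y$ with $y\ge4w$. Every frequency $|j|<m+1+w$ satisfies $s/2-j\ge y/4$. Using $n\le w^3$, we obtain
$$
\sqrt{1-g(s)}\le\frac4y\Big(w+\frac{2.3(n+y)}{w^2}\Big)\le\frac{14w}y+\frac{10}{w^2}.
$$
This proves (ii). ∎

## Appendix C: Proof of Theorem 3

Since $\mathbb E(\|\omega\|-\sqrt d)^2\le\mathbb E(\|\omega\|^2-d)^2/d=2$, we have
$$
\mathbb P\big(|\|\omega\|-\sqrt d|\ge t\big)\le2/t^2.
$$
For a large constant $C$ depending on $\varepsilon$, put
$$
W=C(\tau^{1/3}+R),\qquad m_+=\lceil(\tau+W)/2\rceil,\qquad m_-=\lfloor(\tau-W)/2\rfloor.
$$
For large $d$ and $\tau$, we have $W\le\tau/4$. We claim that
$$
E_{m_+}(\mu,R)\le\varepsilon,\qquad E_{m_-}(\mu,R)\ge\frac{1+\varepsilon}2. \tag{8}
$$

For the first inequality, take $t=2/\sqrt\varepsilon$, $C\ge2t$ and $n=2m_++2\le2\tau$. If $\|\omega\|\le\sqrt d+t$, then $n-R\|\omega\|\ge C\tau^{1/3}/2$. Theorem 2(i) gives
$$
E_{m_+}(\mu,R)\le\varepsilon/2+\exp(-C^{3/2}/12)\le\varepsilon
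$$
when $C$ is large.

For the second, take $\eta=(1-\varepsilon)/4$, $t=\sqrt{2/\eta}$, $C\ge\max(3t,24)$ and $n=2m_-+2$. Then $3\tau/4\le n\le\tau$, so $w\le2\tau^{1/3}$. With probability at least $1-\eta$,
$$
R\|\omega\|-n\ge W-2-Rt\ge W/3\ge Cw/6.
$$
On this event, the function in Theorem 2(ii) satisfies
$$
1-g(R\|\omega\|)\le(84/C+10/w^2)^2\le\eta
$$
for large $C$ and $\tau$. As $g\ge0$, its mean is at least $1-2\eta$. This proves (8).

Theorem 1 now yields
$$
\frac{1-\varepsilon}{1+\varepsilon}H_{m_-+1}\le N_\varepsilon\le\binom{d+m_++1}{m_+}.
$$
We have $H_l\ge\binom{d+l}{l}/(l+1)^2$ and $\binom{d+l+1}{l}\le(l+1)\binom{d+l}{l}$. The logarithms of the two bounds are therefore at least $\Lambda_d(m_-)-O_\varepsilon(\ln\tau)$ and at most $\Lambda_d(m_+)+O(\ln\tau)$. On $[m_-,m_+]$, we have $\Lambda_d'=O(\ln(1+d/\tau))$. Eq. (5) follows.

Finally,
$$
\Lambda_d(x)=x\ln(1+d/x)+d\ln(1+x/d).
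$$
The first error term in (5) is thus $O_\varepsilon(\tau^{-2/3}+d^{-1/2})\Lambda_d(\tau/2)$. Considering $x\le d$ and $x\ge d$ separately also gives
$$
\ln d+\ln x=o(\Lambda_d(x))\qquad\text{as }d,x\to\infty. \tag{9}
$$
This proves the last assertion. ∎

## Appendix D: Proof of Theorem 4

**Upper bound.** Fix $r'>0$, and let $f$ satisfy Lemma 1(ii). The function
$$
F(t)=\int_{\|\omega\|\le r'}f(t\omega)\,\mu(\mathrm d\omega)
$$
is even and belongs to $\mathcal B_1(Rr')$. By sign symmetry, $F^{(2j)}(0)$ involves only the derivatives $\partial^{2\beta}f(0)$ with $\|\beta\|_1=j$. Hence $F(\cdot/(Rr'))\in\mathcal G_m$, and $F(1)\le E_m(Rr')$. Lemma 1 gives
$$
\limsup_{h\to0}\operatorname{rad}(h\Gamma_m^{\rm fs})\le E_m(Rr')+\mathbb P(\|X\|>r'). \tag{10}
$$

**Lower bound.** Put $l=m+1$ and $V(\omega)=\omega^{\otimes l}$. Given at most $N$ nodes, define $\Pi$ and $p$ from this $V$ as in Appendix A.2. Lemma 2 applies again. Let
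$$
A=\Big\{\omega\ne0:d\sum_i\omega_i^4\le C_0\|\omega\|^4\Big\},\qquad S=\int_AV(u)V(u)^\top\mu(\mathrm d\omega),
$$
where $u=\omega/\|\omega\|$. For two points of $A$, the Cauchy–Schwarz inequality gives $\sum_iu_i^2u_i'^2\le C_0/d$.

The restriction of $\mu$ to $A$ is sign-symmetric. For independent random signs $\xi_i$, Khintchine's inequality gives
$$
\mathbb E\Big(\sum_i\xi_ic_i\Big)^{2l}\le(2l-1)!!\,\|c\|^{2l}\le l^l\|c\|^{2l}.
$$
Therefore
$$
\|S\|_F^2=\iint_{A\times A}(u^\top u')^{2l}\,\mu(\mathrm d\omega)\mu(\mathrm d\omega')\le(C_0l/d)^l.
$$
Since $p(u)=1-\|\Pi V(u)\|^2$ and $\operatorname{tr}(\Pi S)\le\sqrt N\|S\|_F$, every $g\in\mathcal G_m$ gives
$$
e_N\ge\mathbb E\,g(R\|X\|)-\mu(A^c)-\sqrt N\,(C_0l/d)^{l/2}. \tag{11}
$$
By (6), $\mu(A^c)\to0$.

**Part (i).** All functions in $\mathcal G_m$, and hence $E_m(\cdot)$, are 1-Lipschitz. Take $r'=(1+\delta)r$ in (10), and let first $d\to\infty$ and then $\delta\to0$. This gives $\limsup e_N\le E_m(\tau_0)$. In (11), the expectation tends to $g(\tau_0)$ and the last term tends to zero. Taking the supremum over $g$ gives the reverse inequality.

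**Part (ii).** Fix $\delta\in(0,1/4)$. Take $r'=(1+\delta)r$ and $m=\lceil(1+2\delta)\tau/2\rceil$. By Theorem 2(i), the right-hand side of (10) tends to zero. Hence
$$
\ln N_\varepsilon\le m\ln2+\Lambda_d(m)+O(\ln m)=(1+2\delta+o(1))\frac\tau2\ln\frac d\tau.
$$
Next take $m=\lfloor(1-2\delta)\tau/2\rfloor$ and the function of Theorem 2(ii). Then $\mathbb E\,g(R\|X\|)\to1$, so (11) gives
$$
N_\varepsilon\ge\big((1-\varepsilon)^2-o(1)\big)\Big(\frac d{C_0(m+1)}\Big)^{m+1}.
$$
Taking logarithms and letting $\delta\to0$ completes the proof. ∎

## Appendix E: Proof of Theorem 5

We use the following form of Warren's theorem [19], [20, Section 5]. If $M\ge L$, then $M$ real polynomials of degree at most $q$ in $L$ variables have at most $(8eqM/L)^L$ sign patterns in $\{-1,0,1\}^M$.

**Upper bound.** Take $n=\lceil\tau+C\tau^{1/3}\rceil$, with $C$ large depending on $\varepsilon$. Suppose that all derivatives of $f\in\mathcal B_d(R)$ of order less than $n$ vanish at the origin. Applying Theorem 2(i) along lines through the origin gives $|f|\le\varepsilon$ on the ball of radius $r$, for large $\tau$. By Lemma 1(iii), $N_\varepsilon^*\le\binom{d+n-1}{n-1}$. The logarithm of this bound is $(1+o(1))\Lambda_d(\tau)$.

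**Lower bound.** Let $n=2m+2$ be the largest even integer not exceeding $\tau-C\tau^{1/3}$. For large $C$ and $\tau$, Theorem 2(ii) gives $g\in\mathcal G_m$ with $g(\tau)\ge(1+\varepsilon)/2$. Put
$$
\theta=\frac{2\varepsilon}{1+\varepsilon}<1,\qquad\delta=\frac{1-\theta}4.
$$
Let $\mathcal P$ be the space of real homogeneous polynomials of degree $n$, with the supremum norm on the unit sphere. Its dimension is $D=\binom{d+n-1}{n}$. Let $B$ be the unit ball of the dual space $\mathcal P^*$. Let $\mathcal V_N\subset\mathcal P^*$ consist of the functionals $p\mapsto\sum_{i=1}^Nc_ip(y_i)$, with $c_i\in\mathbb R$ and $y_i\in\mathbb R^d$.

Suppose that $e_N\le\varepsilon$ for every centrally symmetric probability measure on the sphere of radius $r$. We bound $N$ from below in two steps.

*Step 1: the ball $B$ is close to $\mathcal V_{2N}$.* For such a measure $\mu$, put $T_\mu(p)=\int p(\omega/r)\,\mu(\mathrm d\omega)$. Apply a rule with $N$ nodes to the functions $f_p$ of Lemma 2, with $\|p\|\le1$. The integral is $g(\tau)T_\mu(p)$, and the output is
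$$
\sum_ia_iG(\|\gamma_i\|^2)\,p(\gamma_i).
$$
The latter functional belongs to $\mathcal V_N$. Hence $\operatorname{dist}(T_\mu,\mathcal V_N)\le\varepsilon/g(\tau)\le\theta$.

The ball $B$ is the convex hull of the evaluations on the unit sphere and their negatives. Since $n$ is even, every $T\in B$ has the form $\lambda T_{\mu_1}-(1-\lambda)T_{\mu_2}$, with $0\le\lambda\le1$ and centrally symmetric $\mu_1,\mu_2$. Thus each $T\in B$ is within distance $\theta+\delta$ of some $T'\in\mathcal V_{2N}$, and $\|T'\|\le2$.

*Step 2: counting.* Choose an Auerbach basis $p_1,\dots,p_D$ of $\mathcal P$, so that
$$
\max_i|T(p_i)|\le\|T\|\le\sum_i|T(p_i)|.
$$
Divide $[-2,2]$ into intervals of length at most $\delta/D$, using at most $6D/\delta$ grid points. For each grid point $t$ and each $i$, the expression $T'(p_i)-t$ is a polynomial of degree at most $n+1$ in the $L=2N(d+1)$ parameters of $T'$. The number $M$ of these polynomials satisfies $D\le M\le6D^2/\delta$.

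Two functionals of norm at most two with the same sign pattern are within distance $\delta$. If $L\le M$, Warren's theorem therefore covers $B$ by at most $(8e(n+1)M)^L$ balls of radius $\theta+2\delta=1-2\delta$. Comparing volumes shows that at least $(1-2\delta)^{-D}\ge e^{2\delta D}$ such balls are needed. Consequently,
$$
N\ge\frac{\delta D}{(d+1)\ln\big(48e(n+1)D^2/\delta\big)}. \tag{12}
$$
If $L>M$, then $L>D$, and (12) holds as well.

For every smaller $N$, some centrally symmetric measure on the sphere has $e_N>\varepsilon$. We have $\ln D=\Lambda_d(n)+O(\ln n)$. Also $\Lambda_d(n)\sim\Lambda_d(\tau)$, by concavity and $n\sim\tau$. By (9), the logarithm of the right-hand side of (12) is $(1+o(1))\Lambda_d(\tau)$. ∎

## Appendix F: Proof of Theorem 6

Use $W$ and $m_\pm$ from Appendix C. The assumptions imply
$$
(W+\tau^2/d+1)\ln(d/\tau)+\ln\tau=o(\tau). \tag{13}
$$
In particular, Theorem 3 gives $\ln N_\varepsilon=\Lambda_d(\tau/2)+o(\tau)$.

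**Upper bound.** The conditions in Lemma 1(ii) imply those in Lemma 1(i). By Appendix A.2 and (8),
$$
N_\varepsilon^{\rm fs}\le2^{m_+}\binom{d+m_+}{m_+}.
$$
By (13), the logarithm of this bound is $\Lambda_d(\tau/2)+\frac\tau2\ln2+o(\tau)$.

**Lower bound.** Put $l=m_-+1$ and $\lambda=l^2/(d-l)$. The number of monomials of degree $l$ that involve exactly $i$ variables is
$$
M_i=\binom di\binom{l-1}{i-1}.
$$
We have $M_l\le H_l$ and, for $2\le i\le l$,
$$
\frac{M_{i-1}}{M_i}=\frac{i(i-1)}{(d-i+1)(l-i+1)}\le\frac\lambda{l-i+1}.
$$
Hence $M_{l-j}\le H_l\lambda^j/j!$. Take $j_0=\lceil2e\lambda\rceil+j_\varepsilon$, where $j_\varepsilon$ is a large integer depending on $\varepsilon$, and put $s_0=l-j_0$. Using $j!\ge(j/e)^j$, we obtain
$$
\sum_{i\le s_0}M_i\le2^{1-j_0}H_l.
$$

Suppose that every node of $\Gamma$ has at most $s_0$ nonzero coordinates. The harmonic vector $V(\gamma)$ of Appendix A.2 is a fixed linear image of the vector of monomials of degree $l$. Monomials involving more than $s_0$ variables vanish on $\Gamma$. Thus $\operatorname{rank}\Pi\le2^{1-j_0}H_l$, however many nodes there are. By (7) and (8),
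$$
\operatorname{rad}(\Gamma)\ge(1-2^{1-j_\varepsilon})\frac{1+\varepsilon}2>\varepsilon.
$$

A fully symmetric set containing a point with $s$ nonzero coordinates has at least $2^s\binom ds$ points. This sequence is unimodal in $s$, and its last term is $2^d$. Since $s_0=o(d)$, its minimum over $s\ge s_0$ is attained at $s_0$ for large $d$. Therefore
$$
N_\varepsilon^{\rm fs}\ge2^{s_0}\binom d{s_0}.
$$
Finally, $|s_0-\tau/2|=O_\varepsilon(W+\tau^2/d+1)$, and
$$
\ln\binom d{s_0}=\Lambda_d(s_0)+O(\tau^2/d+\ln\tau).
$$
By (13), $\ln N_\varepsilon^{\rm fs}\ge\Lambda_d(\tau/2)+\frac\tau2\ln2-o(\tau)$, which concludes the proof. ∎

## References

[1] F. Liu, X. Huang, Y. Chen, and J. A. K. Suykens, "Towards a unified quadrature framework for large-scale kernel machines," arXiv:2011.01668, 2020.

[2] A. Rahimi and B. Recht, "Random features for large-scale kernel machines," *NeurIPS*, 2007.

[3] T. Dao, C. De Sa, and C. Ré, "Gaussian quadrature for kernel features," *NeurIPS*, 2017.

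[4] M. Munkhoeva, Y. Kapushev, E. Burnaev, and I. Oseledets, "Quadrature-based features for kernel approximation," *NeurIPS*, 2018.

[5] A. Genz and B. D. Keister, "Fully symmetric interpolatory rules for multiple integrals over infinite regions with Gaussian weight," *J. Comput. Appl. Math.*, vol. 71, 1996.

[6] E. Novak and K. Ritter, "Simple cubature formulas with high polynomial exactness," *Constr. Approx.*, vol. 15, 1999.

[7] H. M. Möller, "Lower bounds for the number of nodes in cubature formulae," in *Numerische Integration*, Birkhäuser, 1979.

[8] A. Hinrichs and E. Novak, "Cubature formulas for symmetric measures in higher dimensions with few points," *Math. Comp.*, vol. 76, 2007.

[9] G. Kuperberg, "Numerical cubature using error-correcting codes," *SIAM J. Numer. Anal.*, vol. 44, 2006.

[10] T. Dillon, "Fixed-strength spherical designs," arXiv:2502.06002, 2025.

[11] A. Hinrichs, E. Novak, M. Ullrich, and H. Woźniakowski, "The curse of dimensionality for numerical integration of smooth functions II," *J. Complexity*, vol. 30, 2014.

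[12] E. Novak and H. Woźniakowski, *Tractability of Multivariate Problems, Volume I*, EMS, 2008.

[13] I. H. Sloan and H. Woźniakowski, "An intractability result for multiple integration," *Math. Comp.*, vol. 66, 1997.

[14] J. Vybíral, "A variant of Schur's product theorem and its applications," *Adv. Math.*, vol. 368, 2020.

[15] A. Hinrichs, D. Krieg, E. Novak, and J. Vybíral, "Lower bounds for the error of quadrature formulas for Hilbert spaces," *J. Complexity*, vol. 65, 2021.

[16] E. Novak and E. Sengelen Sevim, "Optimal quadrature and the curse of dimensionality for a Veronese class," arXiv:2611.21004, 2026.

[17] M. Ullrich, "Discrepancy and numerical integration for the worst measure," arXiv:2611.37951, 2026.

[18] R. P. Boas, *Entire Functions*, Academic Press, 1954.

[19] H. E. Warren, "Lower bounds for approximation by nonlinear manifolds," *Trans. Amer. Math. Soc.*, vol. 133, 1968.

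[20] N. Alon, "Tools from higher algebra," in *Handbook of Combinatorics*, Elsevier, 1995.

[21] V. E. Maiorov, "On best approximation by ridge functions," *J. Approx. Theory*, vol. 99, 1999.

[22] G. N. Watson, *A Treatise on the Theory of Bessel Functions*, 2nd ed., Cambridge University Press, 1944.
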